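# THE PRICE OF DECOUPLING UPDATE TIMES FROM THE BUDGET IN AUTO-BIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auto-bidder limited to $K$ updates in $T$ steps must decide when to update and what to bid. The AIGB-ReAL framework separates these decisions and triggers updates from changes in exponential response curves. We determine how many extra updates are needed when the schedule depends on these curves but not on the spending budget. The goal is one schedule that, at every budget, earns as much as the best $K$-update schedule chosen for that budget.

Suppose that the curve parameters lie in a fixed box, costs are convex on the allowed multipliers, and budgets lie in a range where the multiplier cap does not bind. For $K\ge2$ and $T\ge16K$, we prove that
$$\Theta\!\left(K\,\frac{\log(T/K)}{\log\log(T/K)}\right)$$
updates are necessary and sufficient in the worst case. With a large leading constant, the shortfall is exactly zero. With a small one, it can be $T(K/T)^\eta$, for any fixed $\eta\in(0,1)$ and large $T/K$. Without convexity, the same curve family can require $\Omega(K^{4/5}T^{1/5})$ updates. The lower bounds hold for randomized schedulers that know all curves in advance. The upper bound is an offline existence result.

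## 1 INTRODUCTION

Advertising platforms recompute bidding multipliers only occasionally, often on a fixed clock (Wu et al., 2018). AIGB-ReAL (Anonymous, 2027) replaces the clock with a schedule derived from a *Decision Landscape*, the sequence of value and cost response curves. It merges intervals with similar curves, extracts a trigger threshold, and optimizes the bids afterwards. Its analysis bounds the *Merge Regret* of each merge at a given budget. It does not compare the resulting schedule with the best one.

Once the threshold is set and the curves are estimated exactly, the update times do not depend on the budget. The value of an update does. The budget determines the shadow price, and two intervals may want equal multipliers at one price and different multipliers at another. This raises the question of how well any budget-independent schedule can perform.

Existing tools do not answer it. Guarantees for *greedy merging* concern one fixed objective (Gordevičius et al., 2012). *Static clustering of moving points* handles a continuum of objectives, but assumes polynomial motion and loses a constant factor (Har-Peled, 2004). *Volumetric spanners* dominate a set of vectors in all directions, but their size grows with the dimension (Hazan & Karnin, 2016; Bhaskara et al., 2023). Sums of exponential curves span a space of unbounded dimension.

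Our starting point is that merging creates degrees of freedom. One step has three parameters, but a mixture of $p$ steps can be tuned independently at $p$ prices, with amplitude $e^{-O(p\log p)}$. This tuning matters until its effect falls below the gain from isolating single steps. That happens when $p\log p$ is of order $\log(T/K)$.

We make three contributions. (i) In the convex setting of Section 2, we construct landscapes on which every schedule with $nK$ updates falls short of the budget-specific optimum by $Te^{-O(n\log n)}-O(n^2K)$. (ii) In the same setting, we prove a matching upper bound and show that the shortfall vanishes exactly at the order given in the abstract. (iii) Outside the convex setting, we show that the required number of updates can be polynomial in $T$.

## 2 PRELIMINARIES

We use the planning model and curves of Anonymous (2027, Sections 3.2 and 4.1). At tick $t$, a multiplier $b\in[0,\bar b]$ gives value and cost
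$$G_t(b)=\alpha_t(1-e^{-\beta_tb}),\qquad C_t(b)=\gamma_tb(1-e^{-\beta_tb}).$$
A *landscape* is a sequence of $T$ parameters $\theta_t=(\alpha_t,\beta_t,\gamma_t)$ in a fixed box
$$\mathcal X=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\times[\gamma_-,\gamma_+]\subset(0,\infty)^3,$$
where $\alpha_-<\alpha_+$ and $\beta_-<\beta_+$. Unless indicated otherwise, constants depend only on $\mathcal X$ and $\bar b$. This includes those in $O,\Omega,\Theta,\lesssim$ and $\asymp$.

A *schedule* $\mathcal P$ partitions the ticks into intervals and uses $|\mathcal P|$ updates. The boundaries between its intervals are *cuts*, and $\mathcal P\vee\mathcal Q$ denotes a common refinement. With $G_I=\sum_{t\in I}G_t$ and $C_I=\sum_{t\in I}C_t$, put
$$\mathcal J_B(\mathcal P)=\max\Big\{\sum_{I\in\mathcal P}G_I(b_I):\sum_{I\in\mathcal P}C_I(b_I)\le B\Big\},\qquad \mathcal J_B^*(K)=\max_{|\mathcal Q|\le K}\mathcal J_B(\mathcal Q).$$

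**Definition 1 (Decoupling Regret).** *For a given range of budgets, let*
$$\mathcal R(T,K,N)=\sup_{\text{landscapes}}\ \min_{|\mathcal P|\le N}\ \sup_B\ \max\{0,\ \mathcal J_B^*(K)-\mathcal J_B(\mathcal P)\}.$$
*Let $N^*(T,K)$ be the least $N$ with $\mathcal R(T,K,N)=0$.*

The schedule may depend on the whole landscape, and its bids are re-optimized for each budget. The difference in the definition is the accumulated Merge Regret of $\mathcal P$ minus the least achievable with $K$ updates.

**The convex setting.** The reciprocal of marginal efficiency is
$$r_\theta(b)=\frac{C_\theta'(b)}{G_\theta'(b)}=\frac\gamma\alpha\,b\,h(\beta b),\qquad h(x)=\frac{e^x-1+x}{x}=2+\frac x2+\frac{x^2}6+\cdots. \tag{1}$$
Taking minima over $\theta\in\mathcal X$, define the positive constants
$$\bar\mu=\min r_\theta(\bar b),\qquad b_*=\min r_\theta^{-1}(\bar\mu),\qquad \sigma=\min C_\theta(b_*).$$
The *convex setting* means that $\beta_+\bar b<2$ and that budgets range over $(0,\sigma T]$. The first condition makes $C_\theta''=\gamma\beta(2-\beta b)e^{-\beta b}$ positive. The second ensures that optimal multipliers satisfy first-order conditions, which Theorem 1 of the source also assumes.

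## 3 THEORETICAL ANALYSIS

**Overview.** We first translate budgets into prices (Section 3.1). We then give the lower bound (Section 3.2) and its matching upper bound (Section 3.3). Finally, we remove convexity (Section 3.4). Throughout, $n$ is an integer and $\ell(x)=\log x/\log\log x$ for $x\ge16$.

### 3.1 Prices and Budgets

Let $\mu$ be the reciprocal shadow price, which we simply call the price. Define
$$V_I(b;\mu)=\mu G_I(b)-C_I(b),\qquad \Phi_\mu(I)=\max_bV_I(b;\mu),\qquad \Phi_\mu(\mathcal P)=\sum_{I\in\mathcal P}\Phi_\mu(I).$$
Refining a schedule cannot decrease $\Phi_\mu$.

**Lemma 1 (Price Comparison).** *(a) If a plan $(x_t)$ of multipliers changes at most $K-1$ times and spends $B$, then for all $\mathcal P$ and $\mu>0$,*
$$\mu\big(\mathcal J_B^*(K)-\mathcal J_B(\mathcal P)\big)\ge\sum_tV_t(x_t;\mu)-\Phi_\mu(\mathcal P).$$
*(b) In the convex setting, for every $\mathcal P$ and $B$ there is $\mu\in(0,\bar\mu]$ with*
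$$\mu\big(\mathcal J_B^*(K)-\mathcal J_B(\mathcal P)\big)\le\max_{|\mathcal Q|\le K}\Phi_\mu(\mathcal Q)-\Phi_\mu(\mathcal P).$$

This is standard Lagrangian duality (Appendix B.1).

### 3.2 A Lower Bound under Convex Costs

**Theorem 1 (Cost of Ignoring the Budget).** *In the convex setting, there is a constant $c_1$ with the following property. Let $K,n\ge2$ and $T\ge16n^2K$. There are a landscape and budgets $B_1,\dots,B_{4n}$, within a factor $1+O(1/n)$ of each other, such that every schedule with $|\mathcal P|\le nK$ satisfies*
$$\frac1{4n}\sum_{j=1}^{4n}\big(\mathcal J_{B_j}^*(K)-\mathcal J_{B_j}(\mathcal P)\big)\ge Te^{-c_1n\log n}-c_1n^2K.$$

*Proof sketch.* We build $4n$ types of regime change, each visible at exactly one of $4n$ prices. A budget-specific schedule follows one type. A common schedule misses half of all changes. The full proof is in Appendix B.2.

Since the bound is an average over fixed budgets, it also holds in expectation for randomized schedules. For large $n$, it applies even when the budget is known to within a fixed percentage.

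### 3.3 A Matching Upper Bound

**Theorem 2 (One Schedule for All Budgets).** *In the convex setting, there is a constant $c_2$ such that, for $T\ge16K$ and $n\ge c_2$,*
$$\mathcal R(T,K,nK)\le Te^{-(n\log n)/c_2}.$$
*If $n\ge c_2\,\ell(T/K)$, then $\mathcal R(T,K,nK)=0$.*

*Proof sketch.* We choose $\mathcal P$ so that, for every competitor $\mathcal Q$ and every price, adding $\mathcal P$ to $\mathcal Q$ gains at least as much as adding $\mathcal Q$ to $\mathcal P$, up to the stated error. Section 4 gives the construction, and Appendix B.4 gives the proof.

**Corollary 1 (Price of Decoupling).** *In the convex setting, for $K\ge2$ and $T\ge16K$,*
$$N^*(T,K)=\Theta\big(K\,\ell(T/K)\big).$$
*Moreover, for each $\eta\in(0,1)$ there is $c_\eta>0$ such that $2\le n\le c_\eta\ell(T/K)$ implies*
$$\mathcal R(T,K,nK)\ge\tfrac12Te^{-c_1n\log n}\ge T(K/T)^\eta.$$

The proof is in Appendix B.5.

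### 3.4 Beyond Convex Costs

**Theorem 3 (Polynomial Price without Convexity).** *Let $\mathcal X=[1,2000]\times[1/100,1]\times\{1\}$, fix any sufficiently large cap $\bar b$, and allow all positive budgets. For $K\ge2$, $n\ge1$ and $T\ge16n^2K$,*
$$\mathcal R(T,K,nK)\ge\Omega(T/n^4)-O(nK).$$
*The bound holds on average over $4n$ budgets on one landscape. Hence $N^*(T,K)=\Omega(K^{4/5}T^{1/5})$ once $T/K$ exceeds a constant.*

*Proof sketch.* Two merged ticks can have two optimal multipliers. A slow drift in value then makes the optimum jump, at a time that depends on the price. The full proof is in Appendix B.6.

The source's Theorem 1 requires the slope of marginal efficiency to stay away from zero, and its Appendix C verifies this for single ticks. The example behind Theorem 3 shows that the condition can fail after one merge.

## 4 SCHEDULE DESIGN

This section works in the convex setting.

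### 4.1 Polynomial Representation of Merge Regret

Let $T_0=\lceil T/K\rceil$. A *pair* $\omega=(I,J)$ consists of adjacent intervals whose union $H_\omega$ has at most $T_0$ ticks. For any adjacent intervals, the merge regret at price $\mu$ is
$$\Delta_\mu(I,J)=\Phi_\mu(I)+\Phi_\mu(J)-\Phi_\mu(I\cup J).$$
An additive approximation of $\Delta_\mu(\omega)$ would leave a positive shortfall. To remove it, we charge the approximation error to a second pair inside $H_\omega$.

**Lemma 2 (Polynomial Surrogate).** *The range $[0,\bar\mu]$ is a union of $O(1)$ intervals $\Lambda$ with the following property. Let $D$ be an integer exceeding a constant. Put $\varepsilon=0$ if $D^D\ge T_0^3$, and $\varepsilon=D^{-D}$ otherwise. For each $\Lambda$ and each pair $\omega$, there are a pair $\omega'$ with $H_{\omega'}\subseteq H_\omega$ and a sum $s_\omega$ of squares of real polynomials of degree $O(D)$ such that, on $\Lambda$,*
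$$\Delta_\mu(\omega)\lesssim s_\omega(\mu)+\varepsilon\mu^2|H_\omega|,\qquad s_\omega(\mu)\lesssim\Delta_\mu(\omega)+\Delta_\mu(\omega')+\varepsilon\mu^2|H_\omega|. \tag{2}$$

The proof is in Appendix C.

### 4.2 Selecting the Update Times

The next lemma finds ticks that meet all high-scoring pairs. It also finds a reserve of valuable pairs that no competitor with few cuts can exhaust.

**Lemma 3 (Selection).** *Let each member $\omega$ of a finite family have an interval $H_\omega$ and a score $s_\omega$ that is a sum of squares of real polynomials of degree less than $d$. For every integer $k\ge1$, there are a set $Z$ of at most $dk$ ticks and a subfamily $\mathcal S$ of size $O(dk)$ with the following property. For every real $\mu$ and every set $Y$ of at most $k/4$ ticks, some members of $\mathcal S$ have disjoint intervals that avoid $Y$ and have total score at least $ks^*(\mu)/8$, where*
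$$s^*(\mu)=\max\big(\{0\}\cup\{s_\omega(\mu):H_\omega\cap Z=\emptyset\}\big).$$

The proof is in Appendix B.3.

**The schedule.** For each $\Lambda$, apply Lemma 3 to the scores of Lemma 2, with $k$ a large constant multiple of $K$. Let $\mathcal P$ have the following cuts, taken over all $\Lambda$:

1. a cut after every multiple of $T_0$;
2. cuts on both sides of each tick in $Z$;
3. cuts at the two ends and the internal boundary of $\omega$ and of $\omega'$, for each $\omega\in\mathcal S$.

This schedule uses $O(DK)$ updates.

## 5 CONCLUSION

In the convex setting, choosing update times without the budget multiplies the required number of updates by $\Theta(\log(T/K)/\log\log(T/K))$ in the worst case. Without convexity, the factor can be polynomial. Better curve estimates or merge scores cannot remove these costs. The lower bounds do not apply to a scheduler that is refitted to each exact budget or that reads the remaining budget.

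Our upper bound uses the full landscape and a fixed-point theorem, so it supplies no online or efficient algorithm. We do not claim that the exponent in Theorem 3 is optimal.

## A Related Work

### A.1 Limited Updates and Segmentation

The model, the exponential curves and Merge Regret come from Anonymous (2027). Gordevičius et al. (2012) give a logarithmic guarantee for greedy merging under squared error. The coresets of Rosman et al. (2014) approximate the cost of every $k$-segmentation of a given signal. In both works the objective is fixed. Lower bounds for online optimization with few switches (Sherman & Koren, 2021) rely on unknown future losses. Ours hold when every curve is known and only the budget is hidden.

### A.2 One Solution for Many Objectives

The closest earlier formulation we know is that of Har-Peled (2004). There, a static clustering with extra clusters approximates the optimal $k$-center clustering of polynomially moving points at all times. Price plays the role of time in our problem. Our curves are not polynomial, and our guarantee has no approximation loss. Comparing against an optimum with fewer resources follows Sleator & Tarjan (1985).

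Lemma 3 is in the spirit of volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023), with added requirements of disjointness and robustness to deletion. Its normalization adapts the fixed points of Tyler (1987) and Forster (2002). Lemma 4 below is a standard use of Jensen's formula and Harnack's inequality.

## B Proofs of Theoretical Results

### B.1 Basic Estimates and Proof of Lemma 1

Work first in the convex setting. On $[0,\bar b]$, each of $G_I'$, $-G_I''$ and $C_I''$ is $\asymp|I|$, and $0\le C_I'\lesssim|I|$. Hence $r_I=C_I'/G_I'$ satisfies $r_I(0)=0$ and $r_I'\asymp1$.

Since $r_I(b)$ is a weighted average of the $r_t(b)$, we have $r_I(b_*)\le\bar\mu\le r_I(\bar b)$. Thus $u_I=r_I^{-1}$ is defined on $[0,\bar\mu]$, with
$$u_I'\asymp1,\qquad u_I(\mu)\asymp\mu,\qquad u_I(\bar\mu)\ge b_*.$$
For these prices, $u_I(\mu)$ is a stationary point of $V_I$, and $-V_I''\asymp|I|$. Suppressing $\mu$, we get
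$$\Phi(I)-V_I(b)\asymp|I|(b-u_I)^2,\qquad |V_I'(b)|\asymp|I|\,|b-u_I|. \tag{3}$$
Adding the first estimate for $I$ and $J$ and minimizing over $b$ gives
$$\Delta(I,J)\asymp w_{IJ}(u_I-u_J)^2,\qquad w_{IJ}=\frac{|I||J|}{|I|+|J|}. \tag{4}$$

*Proof of Lemma 1.* With or without convexity, every schedule satisfies $\mu\mathcal J_B(\mathcal P)\le\Phi_\mu(\mathcal P)+B$. The plan in (a) gives $\mu\mathcal J_B^*(K)\ge\sum_tV_t(x_t;\mu)+B$. Subtracting proves (a).

For (b), the spend $\sum_{I\in\mathcal P}C_I(u_I(\mu))$ is continuous, vanishes at $0$, and is at least $\sigma T$ at $\bar\mu$. Choose $\mu$ where it equals $B$. Then $\mu\mathcal J_B(\mathcal P)=\Phi_\mu(\mathcal P)+B$. Applying the first inequality to each $\mathcal Q$ proves (b). □

### B.2 Proof of Theorem 1

**Blocks.** Put $p=4n$ and $L=p\lfloor T/(p^2K)\rfloor\ge T/(2pK)$. Divide the horizon into $p(K-1)$ blocks of length $L$ and a final block, which has length at least $L$. Give each block boundary a type in $\{1,\dots,p\}$, using each type $K-1$ times.

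The *window* of a boundary consists of the $L/2$ ticks on each side of it. Call the boundary *missed* if its window lies in one interval of $\mathcal P$. The windows are disjoint, and $\mathcal P$ has fewer than $nK\le p(K-1)/2$ cuts. So at least half of the boundaries are missed. If $m_j$ counts the missed boundaries of type $j$, then
$$\frac1p\sum_jm_jL\ge\frac{(K-1)L}2\ge\frac T{8p}. \tag{5}$$

**A period tuned at $p$ prices.** Choose a constant $b_0>0$ with $2b_0\le b_*$ and $\max_\theta C_\theta(2b_0)\le\sigma$. For $1\le i,j\le p$, put
$$b_j=b_0(1+j/p^2),\qquad \beta^{(i)}=\beta_-+(i-1)(\beta_+-\beta_-)/p.$$
A *period* consists of $p$ ticks with parameters $(\alpha^{(i)},\beta^{(i)},\gamma_-)$. Its total cost $\widehat C$ does not depend on the $\alpha^{(i)}$. Let $\widehat G$ be its total value when every $\alpha^{(i)}$ equals $\alpha_0=(\alpha_-+\alpha_+)/2$. Set $\mu_j=\widehat C'(b_j)/\widehat G'(b_j)$. Then $\mu_j\asymp1$ and $\mu_j\le\bar\mu$.

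Let $0<\delta\le b_0/(2p^2)$, $\xi\in\{0,1\}^p$ and $z_j=b_j+\delta\xi_j$. The period is stationary at $z_j$ under price $\mu_j$, for every $j$, exactly when
$$\sum_i(\alpha^{(i)}-\alpha_0)\beta^{(i)}e^{-\beta^{(i)}z_j}=\widehat C'(z_j)/\mu_j-\widehat G'(z_j),\qquad 1\le j\le p. \tag{6}$$
The right side vanishes at $z_j=b_j$, so it is $O(p\delta)$.

We have $e^{-\beta^{(i)}z_j}=e^{-\beta_-z_j}y_j^{\,i-1}$, where $y_j=e^{-(\beta_+-\beta_-)z_j/p}$. The nodes $y_j$ lie in $(0,1]$ and are $\Omega(p^{-3})$ apart. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials, so their size is at most
$$\Big(2\big/\min_{j\ne j'}|y_j-y_{j'}|\Big)^{p-1}=p^{O(p)}.$$
Therefore (6) has a solution with $|\alpha^{(i)}-\alpha_0|\le\delta p^{O(p)}$. Take $\delta=p^{-cp}$ for a large constant $c$. The solution then lies in the box for every $\xi$.

**Landscape and budgets.** Start with $\xi=0$, and flip $\xi_j$ at every boundary of type $j$. Fill each block with copies of the period for its $\xi$, truncating the last period at time $T$.

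Fix $j$, and let $\mathcal Q_j$ cut at the boundaries of type $j$. The plan $x_t=b_j+\delta\xi_j(t)$ is constant on the intervals of $\mathcal Q_j$. Let $B_j$ be its spend. All planned bids lie in $[b_0,b_0(1+2/p)]$. Hence $B_j\le\sigma T$, and the budgets differ by a factor $1+O(1/n)$.

**Extra cuts gain little.** Work at price $\mu_j$. Let $J\in\mathcal P\vee\mathcal Q_j$ have planned bid $x_J$. It consists of complete periods and fewer than $2p$ other ticks. By (6), complete periods contribute zero to $V_J'(x_J)$, so $|V_J'(x_J)|\lesssim\min\{p,|J|\}$. By (3),
$$|u_J-x_J|\lesssim p/|J|,\qquad \Phi(J)-V_J(x_J)\lesssim p.$$
Summing over the at most $pK$ intervals gives
$$\Phi(\mathcal P\vee\mathcal Q_j)\le\sum_tV_t(x_t)+O(p^2K). \tag{7}$$

**Missed boundaries lose value.** At a missed boundary of type $j$, the two neighboring intervals $J,J'$ of $\mathcal P\vee\mathcal Q_j$ have length at least $L/2$. Also $|u_J-u_{J'}|\ge\delta-O(p/L)$. Since $L\ge p$, (4) gives $\Delta(J,J')\ge\Omega(L\delta^2)-O(p)$.

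Take every second missed boundary of type $j$, starting with the first. The corresponding merges are disjoint, and performing them leaves a refinement of $\mathcal P$. Thus
$$\Phi(\mathcal P\vee\mathcal Q_j)-\Phi(\mathcal P)\ge\Omega(m_jL\delta^2)-O(pK).$$
By (7) and Lemma 1(a), the shortfall at $B_j$ is at least $\Omega(m_jL\delta^2)-O(p^2K)$. By (5), its average is at least $\Omega(T\delta^2/p)-O(p^2K)$, which has the required form. □

### B.3 Proof of Lemma 3

Write $s_\omega(\mu)=v^\top A_\omega v$, where $v=(1,\mu,\dots,\mu^{d-1})^\top$ and $A_\omega\succeq0$. For $M\succ0$, let $\tau_\omega=\operatorname{tr}(M^{-1}A_\omega)$. Then $A_\omega\preceq\tau_\omega M$.

**A fixed point.** For each subfamily, fix a largest collection of its members with disjoint intervals. Let $\mathcal D(M,x)$ be this collection for $\{\omega:\tau_\omega>x\}$. Let $y_\omega(M)$ be the measure of the set of $x\in[1,2]$ with $\omega\in\mathcal D(M,x)$.

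Changing $M$ affects $\mathcal D(M,x)$ only when $x$ lies between the old and new values of some $\tau_\omega$. Hence each $y_\omega$ is continuous. For $\delta>0$, the map
$$M\longmapsto\delta\,\mathrm{Id}+\frac1k\sum_\omega\frac{y_\omega(M)A_\omega}{\max\{1,\tau_\omega\}}$$
is continuous and preserves the compact convex set $\{M:\delta\,\mathrm{Id}\preceq M\preceq\delta\,\mathrm{Id}+\sum_\omega A_\omega\}$. Brouwer's theorem gives a fixed point $M$.

Only members with $\tau_\omega>1$ have positive weight. Multiplying the fixed-point equation by $M^{-1}$ and taking traces therefore gives
$$|\mathcal D(M,2)|\le\int_1^2|\mathcal D(M,x)|\,dx=\sum_\omega y_\omega\le dk.$$
For intervals, the piercing number equals the packing number. So some set $Z$ of at most $dk$ ticks meets every $H_\omega$ with $\tau_\omega>2$. With $\vartheta=v^\top Mv$, we obtain
$$s^*\le2\vartheta,\qquad s_\omega\le\tau_\omega\vartheta,\qquad \sum_{y_\omega>0}y_\omega\frac{s_\omega}{\tau_\omega}=k(\vartheta-\delta|v|^2). \tag{8}$$

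**Reducing the support.** The weights average disjoint collections, so each tick is covered by weight at most $1$. Put $t_0=0$. Let $t_{i+1}$ be the first tick such that intervals starting in $(t_i,t_{i+1}]$ have weight at least $1$, as long as such a tick exists. This gives at most $dk$ markers. Append $T+1$ as a final endpoint.

For each $i$, form two classes: the intervals containing $t_i$, and those starting strictly between $t_i$ and $t_{i+1}$. Each class has weight at most $1$. Every interval containing a tick of $[t_i,t_{i+1})$ belongs to one of these two classes.

The class weights and the $2d-1$ coefficients of the polynomial sum in (8) are $O(dk)$ linear functions of $y$. By Carathéodory's theorem for cones, we can preserve all of them with nonnegative weights on $O(dk)$ members of the original support. Call these members $\mathcal S$, and reuse $y$ for their weights. Now (8) still holds, and each tick is covered by weight at most $2$.

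**Avoiding $Y$.** Members that meet $Y$ have weight at most $2|Y|\le k/2$, so they contribute at most $k\vartheta/2$ to the sum in (8). Since $\tau_\omega>1$ on $\mathcal S$, the remaining members satisfy
$$\sum y_\omega s_\omega\ge k\vartheta/2-k\delta|v|^2.$$
The weights $y/2$ form a fractional packing of intervals. Interval incidence matrices are totally unimodular. Hence some disjoint collection of remaining members has total score at least
$$k\vartheta/4-k\delta|v|^2/2\ \ge\ ks^*/8-k\delta|v|^2/2.$$
There are finitely many choices of $(Z,\mathcal S)$, so one occurs along a sequence $\delta\to0$. It has the required property for every $\mu$ and $Y$. □

### B.4 Proof of Theorem 2

Let $\mathcal P$ be the schedule of Section 4.2, with $k\ge4K$. Fix a price $\mu$ and a schedule with $|\mathcal Q|\le K$. Use the $Z$, $\mathcal S$ and $s^*=s^*(\mu)$ belonging to an interval $\Lambda$ that contains $\mu$. The constants $c_3,c_4$ below do not depend on $k$.

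**Adding $\mathcal Q$ to $\mathcal P$.** Every interval of $\mathcal P$ with at least two ticks avoids $Z$ and has length at most $T_0$. By (2), each pair inside it has merge regret $O(s^*+\varepsilon\mu^2T_0)$.

At most $2K$ intervals $J\in\mathcal P\vee\mathcal Q$ are proper subsets of an interval $I\in\mathcal P$. The gain from adding $\mathcal Q$ is the sum of $\Phi(J)-V_J(u_I)$ over these. Write $I=J^-\cup J\cup J^+$ in time order, and let $I'=J^-\cup J$. By (3),
$$\Phi(J)-V_J(u_I)\lesssim|J|(u_J-u_{I'})^2+|I'|(u_{I'}-u_I)^2\lesssim\Delta(J^-,J)+\Delta(I',J^+),$$
where a term with an empty interval is zero. Since $KT_0\le2T$,
$$\Phi(\mathcal P\vee\mathcal Q)-\Phi(\mathcal P)\le c_3(Ks^*+\varepsilon\mu^2T). \tag{9}$$

**Adding $\mathcal P$ to $\mathcal Q$.** Let $Y$ contain the last tick of each interval of $\mathcal Q$. Lemma 3 gives disjoint pairs in $\mathcal S$, none cut by $\mathcal Q$, with total score at least $ks^*/8$. For each such $\omega$, choose whichever of $\omega,\omega'$ has the larger merge regret.

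Add to $\mathcal Q$ the outer cuts of the chosen pairs, and then their internal cuts. The second step gains exactly the sum of their merge regrets. All these cuts belong to $\mathcal P$, so (2) gives
$$\Phi(\mathcal P\vee\mathcal Q)-\Phi(\mathcal Q)\ge c_4ks^*-\varepsilon\mu^2T. \tag{10}$$

**Comparison.** Take $k=K\max\{4,\lceil c_3/c_4\rceil\}$. Subtracting (10) from (9) gives $\Phi_\mu(\mathcal Q)-\Phi_\mu(\mathcal P)\le(c_3+1)\varepsilon\mu^2T$. By Lemma 1(b), the shortfall is $O(\varepsilon T)$ at every budget.

Since $|\mathcal P|=O(DK)$, an allowance of $nK$ updates permits $D=\Omega(n)$. The bound $\varepsilon\le D^{-D}$ proves the first claim. Since $\ell(x)\log\ell(x)\asymp\log x$, taking $n\ge c_2\ell(T/K)$ with $c_2$ large ensures $D^D\ge T_0^3$. Then $\varepsilon=0$. □

### B.5 Proof of Corollary 1

Put $x=T/K$. If $c_\eta$ is small, then $2\le n\le c_\eta\ell(x)$ forces $x$ to be large. It also gives $n\le\log x$ and $n\log n\le c_\eta\log x$. Hence $T\ge16n^2K$ and
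$$e^{-c_1n\log n}\ge x^{-\eta/2}\ge2\max\{x^{-\eta},\,c_1n^2/x\}.$$
Theorem 1 now gives the stated bound on $\mathcal R$. Taking $\eta=1/2$ gives $N^*=\Omega(K\ell(x))$ for large $x$.

For bounded $x$, it suffices to show $N^*\ge K$. Fix $\beta$ and $\gamma$, and let $\alpha_t$ change exactly $K-1$ times. By strict concavity, the unique optimal plan with unrestricted updates is $(u_t(\mu))$ for some $\mu>0$. It changes exactly when $\alpha_t$ does, so it needs $K$ updates.

Theorem 2 supplies the upper bound on $N^*$. □

### B.6 Proof of Theorem 3

**Two optimal multipliers.** Let $G$ and $C$ be the total value and cost of two ticks with parameters $(1,1,1)$ and $(1000,1/100,1)$. At $b=3$, direct evaluation gives
$$C''<-0.03,\qquad G'>9.7,\qquad 0<C'<1.2,\qquad 0<-G''<0.15.$$
Thus $(C'/G')'(3)<0$, whereas $(C'/G')'(0)>0$.

Consider $W(b;\nu)=\nu G(b)-C(b)$ for $b\ge0$ and $\nu>0$. Its maximizers are positive and locally bounded in $\nu$. None equals $3$, because stationarity there implies $W''=-G'\cdot(C'/G')'>0$.

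The maximizers lie below $3$ for small $\nu$ and above $3$ for large $\nu$. The set of prices with a maximizer in $[0,3]$ is closed in $(0,\infty)$, as is the set with a maximizer in $[3,\infty)$. By connectedness, some $\nu_0$ has maximizers $b^-<3<b^+$.

The function $W''$ is a sum of two distinct exponentials with nonzero linear coefficients. By Rolle's theorem it has at most three zeros, so $W'$ has at most four, counting multiplicity. A third maximizer would force five zeros. So would a vanishing second derivative at $b^-$ or $b^+$. Hence these are the only maximizers, and both are nondegenerate.

Fix $\bar b>b^+$. For $b\in[0,\bar b]$, let $z(b)$ be a nearest point of $\{b^-,b^+\}$. By compactness,
$$W(b;\nu_0)\le W(z(b);\nu_0)-\Omega\big((b-z(b))^2\big).$$
Since $G$ is Lipschitz, completing the square gives
$$W(b;\nu)\le W(z(b);\nu)+O\big((\nu-\nu_0)^2\big). \tag{11}$$
We also have
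$$W(b^+;\nu)-W(b^-;\nu)=(\nu-\nu_0)\big(G(b^+)-G(b^-)\big). \tag{12}$$

**The landscape.** Use the blocks of Appendix B.2, with $p=4n$. Assign them the levels $0,1,\dots,p,p-1,\dots,0,1,\dots$, making $K-1$ sweeps. A boundary between levels $j-1$ and $j$ has type $j$. Each type occurs $K-1$ times, so (5) applies.

Let $0<\zeta\le1/p$. In a block of level $i$, alternate the two ticks above, with their $\alpha$ parameters multiplied by $1+i\zeta$. At price $\mu_j=\nu_0/(1+(j-\frac12)\zeta)$, each two-tick period has Lagrangian $W(\cdot\,;\nu)$, where
$$\nu-\nu_0=\mu_j\zeta\,(i-j+\tfrac12),\qquad\text{so}\qquad\zeta\lesssim|\nu-\nu_0|\lesssim p\zeta.$$
Consider the plan that bids $b^+$ at levels $i\ge j$ and $b^-$ elsewhere. It changes $K-1$ times. Let $B_j$ be its spend.

**Comparison.** Compare any bids that are constant on the intervals of $\mathcal P$ with this plan, in Lagrangian value at price $\mu_j$. Periods split by $\mathcal P$, together with a possible final unpaired tick, gain $O(nK)$ in total.

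By (11) and (12), each other period gains at most $O(p^2\zeta^2)$. This bound drops by $\Omega(\zeta)$ if $z(b)$ differs from the planned bid. At a missed boundary of type $j$, it differs throughout one half of the window, which contains $L/4$ periods.

By Lemma 1(a) and (5), the average shortfall is therefore at least
$$\Omega(T\zeta/p)-O(Tp^2\zeta^2)-O(nK).$$
Taking $\zeta$ to be a small constant times $p^{-3}$ gives $\Omega(T/n^4)-O(nK)$. This is positive when $n$ is at most a small constant times $(T/K)^{1/5}$. □

## C Structure of the Exponential Bidding Model

We prove Lemma 2 using the following fact.

**Lemma 4 (Relative Approximation).** *Let $\varphi$ be holomorphic near the closed unit disc, with $|\varphi|\le e^X|\varphi(0)|$ on that disc and $X\ge1$. Some polynomial $q$ of degree at most $5X$ satisfies $\frac23|\varphi|\le|q|\le\frac43|\varphi|$ on $|z|\le1/4$.*

*Proof.* If $\varphi(0)=0$, take $q=0$. Otherwise, by Jensen's formula, $\varphi$ has at most $X/\log2$ zeros $z_i$ in $|z|\le1/2$. Write $\varphi=g\prod_i(z-z_i)$. On the unit circle, $|z-z_i|\ge|z_i|$. Hence $|g|\le e^X|g(0)|$ on the disc.

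The function $X-\log|g/g(0)|$ is nonnegative and harmonic on $|z|<1/2$. Harnack's inequality gives $|g|\ge e^{-2X}|g(0)|$ on $|z|\le1/4$. There, the Taylor polynomial of $g$ of degree $m=\lceil3X/\log4\rceil$ has error at most $e^X|g(0)|4^{-m}/3\le|g|/3$. Multiply it by $\prod_i(z-z_i)$ to obtain $q$. □

*Proof of Lemma 2.* Fix $\omega=(I,J)$ and put $w=w_{IJ}\le|H_\omega|\le T_0$.

**An entire function.** Let $\psi_t=\log(\gamma_t/\alpha_t)$ and $\tilde r_t(b)=e^{\psi_t}h(\beta_tb)$. Define
$$F_\omega(b)=\frac1{|I||J|}\sum_{s\in I,\ t\in J}G_s'(b)G_t'(b)\big(\tilde r_s(b)-\tilde r_t(b)\big).$$
By (1), $|I||J|\,bF_\omega=C_I'G_J'-G_I'C_J'$. At $b=u_I(\mu)$, this equals $G_I'V_J'$. Thus (3), (4) and $u_I\asymp\mu$ give
$$\Delta_\mu(\omega)\asymp w\mu^2F_\omega(u_I(\mu))^2. \tag{13}$$

**The second pair.** Choose consecutive ticks $t,t+1$ in $H_\omega$ that maximize
$$a=|\psi_t-\psi_{t+1}|+|\beta_t-\beta_{t+1}|.$$
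Let $\omega'=(\{t\},\{t+1\})$, $a_\beta=|\beta_t-\beta_{t+1}|$ and $E=\log\tilde r_t-\log\tilde r_{t+1}$. On $[0,\bar b]$, we have $|F_{\omega'}|\asymp|E|$ and
$$E'(b)=\int_{\beta_{t+1}}^{\beta_t}\chi'(\beta b)\,d\beta,\qquad \chi(x)=\frac{xh'(x)}{h(x)}.$$
Here $\chi'(0)=1/4$. Write $h(x)=\sum_jh_jx^j$. For $x>0$, the quantity $x\chi'(x)$ is the variance of $j$ under weights proportional to $h_jx^j$, so it is positive. Therefore $\chi'\asymp1$ on $[0,2]$.

It follows that $f(\mu)=E(u_t(\mu))$ is monotone, with $|f'|\asymp a_\beta$. Let $\mu_0$ minimize $|f|$ on $[0,\bar\mu]$. Either $f(\mu_0)=0$ or $f$ has constant sign. In both cases,
$$f(\mu)^2\asymp q_0(\mu):=f(\mu_0)^2+a_\beta^2(\mu-\mu_0)^2.$$
The definition of $E$ gives $a\lesssim|f(\mu_0)|+a_\beta$. Applying (13) to $\omega'$, we conclude that
$$\Delta_\mu(\omega')\asymp\mu^2q_0(\mu),\qquad q_0(\mu)\gtrsim a^2(\mu-\mu_0)^2. \tag{14}$$

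**Absorbing the Taylor error.** Within $H_\omega$, the parameters $(\psi,\beta)$ vary by $O(\min\{1,T_0a\})$. Hence, for complex $z$,
$$|F_\omega(z)|\le\min\{1,T_0a\}\,e^{O(1+|z|)}.$$
Let $\pi$ be the degree-$D$ Taylor polynomial of $F_\omega$ at $u_I(\mu_0)$. For $j\ge1$, Cauchy's estimate on a circle of radius $j$ bounds the $j$th Taylor coefficient by $\min\{1,T_0a\}e^{O(j)}j^{-j}$. Sum over $j>D$ and use $u_I'\asymp1$. For $D$ above a constant, the error $e(\mu)=F_\omega(u_I(\mu))-\pi(u_I(\mu))$ satisfies
$$|e(\mu)|\lesssim\min\{1,T_0a\}\,D^{-D/2}\,|\mu-\mu_0|.$$
In particular, $we^2\lesssim D^{-D}|H_\omega|$. If $D^D\ge T_0^3$, then also $we^2\lesssim a^2(\mu-\mu_0)^2\lesssim q_0$ by (14). In either case,
$$w\,e(\mu)^2\lesssim q_0(\mu)+\varepsilon|H_\omega|. \tag{15}$$

**From multipliers to prices.** The entire functions $G_I'/|I|$ and $C_I'/|I|$ are uniformly bounded on bounded sets, and $G_I'/|I|\gtrsim1$ on $[0,\bar b]$. So $r_I$ is holomorphic and uniformly bounded in a fixed complex neighborhood of $[0,\bar b]$. Also $r_I'\gtrsim1$ on that segment.

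The inverse function theorem therefore gives a constant $\varrho>0$, independent of $I$ and the landscape, such that $u_I$ has a uniformly bounded holomorphic extension to the disc of radius $2\varrho$ about any point of $[0,\bar\mu]$. Divide $[0,\bar\mu]$ into $O(1)$ equal intervals $\Lambda$ of length at most $\varrho/4$.

Let $\mu_1$ maximize $|\pi\circ u_I|$ on $\Lambda$. The interval $u_I(\Lambda)$ has length $\Omega(1)$. Bernstein's growth inequality states that a polynomial of degree at most $D$, bounded by $1$ on $[-1,1]$, is bounded by $(2|z|+1)^D$ at every complex $z$. After rescaling, it gives
$$|\pi(u_I(z))|\le e^{O(D)}|\pi(u_I(\mu_1))|\qquad\text{for }|z-\mu_1|\le\varrho.$$
By Lemma 4, some polynomial $q$ of degree $O(D)$ satisfies $|q|\asymp|\pi\circ u_I|$ on $\Lambda$. For real $\mu$, set
$$s_\omega(\mu)=\mu^2\big(w|q(\mu)|^2+q_0(\mu)\big).$$
Splitting $q$ into real and imaginary parts shows that $s_\omega$ is a sum of squares of real polynomials of degree $O(D)$. Both inequalities in (2) follow from (13), (14) and (15). □
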